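# Posterior Sampling Loses to Optimism in Continuous Stochastic Shortest Path Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact posterior sampling in stochastic shortest path (SSP) models with $p$-dimensional states and $q$-dimensional actions. In finite episodic MDPs this method is minimax optimal to leading order for every prior. We show that its optimality fails in continuous spaces, even with the true prior, exact inference and exact planning.

When the optimal action-value function is Lipschitz and episodes are short, optimistic Q-learning has regret $\tilde O(K^{1-1/D})$ over $K$ episodes, with $D=p+q+2$. We construct priors in this class, with episodes of at most three steps, for which posterior sampling has Bayesian regret $\Omega(K^{1-1/D})$ with $D=2^{\Omega(p^{1/3})}$. We then determine how much smoothness of the dynamics restores optimality. For Wasserstein-Lipschitz dynamics, posterior sampling attains the minimax exponent if and only if $p\le 2$. For dynamics that are Lipschitz in total variation, it does so in every dimension.

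## 1 Introduction

In an SSP problem an agent pays a cost at each step until it reaches a goal. When the transition kernel is unknown, the agent plays $K$ episodes and is judged by its regret against an optimal policy. Two principles of exploration dominate. Optimism acts on the most favorable estimate that the data allow. Posterior sampling (PS) draws a model from the posterior and acts optimally for it.

Jafarnia-Jahromi, Chen, Jain and Luo (2021) brought PS to finite SSP models. They proved a Bayesian regret bound within a factor $\sqrt S$ of the minimax rate, where $S$ is the number of states, and found that PS beat every optimistic algorithm they tested. They asked whether PS can attain the minimax rate, and proposed continuous state and action spaces as the next step. We take the two questions together: *is PS minimax optimal in continuous spaces?*

The answer depends on what is smooth. Let $d=p+q$, and write a regret rate as $K^{1-1/D}$, so that average regret $\varepsilon$ takes about $\varepsilon^{-D}$ episodes. For episodes of bounded length, the minimax value is $D=d+2$ in every row below. The right column gives our results for PS under the worst prior.

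| What is Lipschitz | Posterior sampling |
|---|---|
| $Q^*$, and the dynamics in total variation | $D=d+2$ |
| $Q^*$, and the dynamics in Wasserstein distance, $p\le2$ | $D=d+2$ |
| The same, $p\ge3$ | $d+2+\frac{(p-1)(p-2)}{4p+q-1}\le D\le d+p$ |
| $Q^*$ only, $q=1$ | $D\ge 2^{\Omega(p^{1/3})}$ |

The last row is our main result, and its assumption is the standard one for model-free learning in metric spaces. At a fixed accuracy, optimistic Q-learning needs $\exp(O(p))$ episodes, whereas PS can need $\exp\exp(\Omega(p^{1/3}))$.

The failure has a simple cause. One sampled model decides both where the agent goes and whether it explores on arrival. The true dynamics can take the agent to exactly those states where its current sample sees nothing worth trying. The difficulty is to arrange this with a smooth $Q^*$ while leaking no information about the true model. We do so by encoding a sequential hypothesis test across many spatial scales.

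### Related Work

**Posterior Sampling.** The method goes back to Thompson (1933) and, for MDPs, to Strens (2000) and Osband et al. (2013). Osband and Van Roy (2017) showed that it inherits the guarantees of optimistic algorithms built on confidence sets for the model. Optimistic Q-learning is not of that form, so their theorem is consistent with ours. In continuous spaces, Osband and Van Roy (2014) and Flynn et al. (2026) bound its regret under structural assumptions on the dynamics. Xu et al. (2026) reach the minimax leading term in finite SSP models with an optimistic modification of PS.

Russo and Van Roy (2018) gave structured bandits where PS fails because an informative action is never optimal for a sample. Our lower bounds produce a related effect inside classes where plain optimism is already optimal.

**Online Learning in Continuous Spaces.** Song and Sun (2019) and Sinclair et al. (2019) obtained $D=d+2$ from a Lipschitz $Q^*$. Dong et al. (2019) proved the corresponding bound for state aggregation. Tiapkin et al. (2023) matched this rate with a randomized Q-learning method that maximizes over an ensemble. Model-based bounds are weaker (Sinclair et al., 2020; Long et al., 2026). For PS, we show that a gap belongs to the algorithm itself.

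**Comparison with Goo and Hong (2026).** These authors proved that exact PS is minimax optimal to leading order in finite episodic MDPs, for arbitrary priors. That statement concerns $K$ large relative to the number of states. In a continuous space the number of relevant states grows with $K$, so this regime need never arrive. Our results show that optimality can then fail at the level of the exponent.

## 2 Preliminaries

The state space $\mathcal S$ is a Borel subset of $[0,1]^p$, the action space is $\mathcal A=[0,1]^q$, and $\mathcal X=\mathcal S\times\mathcal A$. All distances use the sup norm. Each episode starts at $s_{\rm init}$ and ends at a goal $g\notin\mathcal S$. The cost $c:\mathcal X\to[c_{\min},1]$ is known, with $c_{\min}>0$.

The kernel $\theta_*$ is drawn from a known prior $\mu_1$ on a standard Borel family $\Theta$. We write $\theta f(x)=\int f(s')\,\theta(ds'\mid x)$, and $Pf$ for the mean of $f$ under a distribution $P$. Fix constants $B_\star,L\ge1$.

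**Assumption 1 (Lipschitz values).** For every $\theta\in\Theta$ there is an $L$-Lipschitz function $Q_\theta:\mathcal X\to[0,B_\star]$ with
$$Q_\theta=c+\theta V_\theta,\qquad V_\theta(s)=\min_aQ_\theta(s,a),\qquad V_\theta(g)=0. \tag{1}$$

Since costs are positive, $V_\theta$ is the optimal cost and greedy policies are optimal. We fix any jointly measurable choice $\pi_\theta$ of greedy policy. Some results also use one of the following conditions.

**Assumption 2 (Wasserstein).** The function $\theta f$ is $L$-Lipschitz whenever $\theta\in\Theta$, $|f|\le1$, and $f$ is $1$-Lipschitz on $\mathcal S$.

**Assumption 3 (Total variation).** The function $\theta f$ is $L$-Lipschitz whenever $\theta\in\Theta$ and $f$ is measurable with $|f|\le1$.

At time $t$ the agent plays $x_t=(s_t,a_t)$ and observes the next state $s_t'$. If $K$ episodes take $T_K$ steps, the Bayesian regret is
$$R_K=\mathbb E\Big[\sum_{t=1}^{T_K}c(x_t)-KV_{\theta_*}(s_{\rm init})\Big].$$

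A model is *$h$-step* if its states form $h$ layers and every transition leads to the next layer or to the goal. All our lower bounds use such models, with unit costs.

Two known results serve as benchmarks, and our proofs do not depend on them. In $h$-step models satisfying Assumption 1, optimistic Q-learning on a grid of mesh $\varepsilon/L$ has regret
$$\tilde O\Big(\sqrt{h^5\lceil L/\varepsilon\rceil^dK}+h\varepsilon K\Big) \tag{2}$$
(Song and Sun, 2019; Dong et al., 2019). The best $\varepsilon$ gives $\tilde O(K^{1-1/(d+2)})$.

No algorithm improves this exponent, even under Assumption 3. Indeed, three-step models contain the standard hard instances of Lipschitz contextual bandits (Slivkins, 2014).

## 3 Posterior Sampling in Continuous SSP Models

Jafarnia-Jahromi et al. (2021) redraw the model whenever the visit count of a state-action pair doubles. When pairs do not repeat, that rule fires at every step. We use the standard rule of one draw per episode, and add a timeout so that an improper policy is eventually abandoned.

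> **Algorithm 1 (PS)**
>
> **Input:** prior $\mu_1$ and timeout $H=\lceil 8(B_\star/c_{\min})^2\log K\rceil$, where $K\ge2$.
>
> For epochs $\ell=1,2,\dots$:
> 1. Draw $\theta_\ell$ from the posterior of $\theta_*$.
> 2. Follow $\pi_{\theta_\ell}$ until the goal is reached or $H$ steps have passed.
> 3. If the goal was reached, start the next episode.

In an $h$-step model with $h\le H$, this is exactly the PSRL algorithm of Osband et al. (2013).

**Main Results.** The first result assumes only that the values are Lipschitz.

**Theorem 1.** *Let $p\ge129$, $q=1$ and $J=\lfloor((p-1)/128)^{1/3}\rfloor$. Let $\varepsilon\le1/8$ be a power of two. There is a prior on three-step models satisfying Assumption 1 with $B_\star=3$ and $L=9$, for which PS has*
$$R_K\ge \varepsilon K/2\qquad\text{for all }K\le\varepsilon^{-2^J}.$$
*In particular, for each $K$ some such prior gives $R_K\ge K^{1-2^{-J}}/16$. These bounds hold for every agent that follows, in each episode, an optimal policy of one model in the support of the prior.*

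Thus it does not help to keep a sample for several episodes, to temper the posterior, or to select the most optimistic of many sampled models.

The dynamics in Theorem 1 are discontinuous. The next result shows that Lipschitz dynamics do not restore optimality once there are three state variables.

**Theorem 2.** *Let $p\ge3$, $q\ge1$ and $\kappa=\frac{(p-1)(p-2)}{4p+q-1}$. For all large $K$ there is a prior on $(p+3)$-step models satisfying Assumptions 1 and 2, for which PS has*
$$R_K=\Omega\big(K^{1-1/(d+2+\kappa)}\big).$$
*Here $B_\star$, $L$ and the implied constant depend only on $p$ and $q$.*

The last result gives the complementary upper bounds. Parts (a) and (b) allow episodes of unbounded length.

**Theorem 3.** *Under Assumption 1, PS satisfies the following for every prior.*

*(a) Under Assumption 3, $R_K=\tilde O(K^{1-1/D})$ with $D=d+2$.*

*(b) Under Assumption 2, $R_K=\tilde O(K^{1-1/D})$ with $D=d+\max\{p,2\}$.*

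*(c) In $h$-step models with $h\le H$, for every $\varepsilon>0$,*
$$R_K\le9h\varepsilon K+h\sqrt{2KM\log M},\qquad M=(1+B_\star/\varepsilon)^{\lceil L/\varepsilon\rceil^d}.$$

*In (a) and (b), $K$ is sufficiently large and the constants depend only on $p,q,L,B_\star,c_{\min}$.*

Theorems 2 and 3(b) place the threshold for optimality exactly at $p=2$. Theorems 1 and 3(c) show that, in the class of Theorem 1, the worst-case number of episodes PS needs to push its average regret below $1/16$ lies between $\exp\exp(\Omega(p^{1/3}))$ and $\exp\exp(O(p))$. By (2), Q-learning needs $\exp(O(p))$.

**Remark 1.** As usual in minimax lower bounds, the hard instances depend on $K$. The lower bounds concern agents that keep their sample throughout a short episode. They make no claim about agents that redraw inside such an episode.

## 4 Theoretical Analysis

This section gives the constructions and states the lemmas. Complete proofs are in the appendix. Notation introduced under each heading is local to that part.

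Let $\mathcal F_\ell$ be the history at the start of epoch $\ell$, before the draw. The following property is immediate from the algorithm.

**Lemma 1 (Osband et al., 2013).** *Given $\mathcal F_\ell$, the models $\theta_\ell$ and $\theta_*$ are independent and have the same law.*

### Hiding many models in a Lipschitz class

For Theorem 1, model $\xi$ offers a risky action that saves $\phi_\xi(y)$ at state $y$, and a safe action that reveals nothing. An agent that samples a wrong model $\xi'$ is sent to a distribution $P_{\xi'}$ on which $\phi_{\xi'}<0$. It therefore plays safe.

The first action must identify the sample, so different samples use extremely close actions. A Lipschitz $Q^*$ then forces the true value of $P_{\xi'}$ to be almost the same for neighboring $\xi'$. The next lemma makes it exactly constant. Write $\phi^+=\max\{\phi,0\}$.

**Lemma 2.** *For $p,J,\varepsilon$ as in Theorem 1, there are a finite set $\mathcal Y\subset[0,\frac12]\times[0,1]^{p-1}$ and an index set $\Xi$ with $|\Xi|\ge2\varepsilon^{-2^J}$, with the following property. Each $\xi\in\Xi$ has a distribution $P_\xi$ on $\mathcal Y$ and an $8$-Lipschitz function $\phi_\xi:\mathcal Y\to[-\frac14,\frac14]$ with maximum $2\varepsilon$, such that*

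1. *$\phi_\xi<0$ on the support of $P_\xi$;*
2. *$P_{\xi'}\phi_\xi^+=\varepsilon$ for every $\xi'\ne\xi$.*

Nearly orthogonal vectors give approximate identities of this kind, as in the misspecification lower bound of Du et al. (2020). An approximate identity is not enough here, because the dynamics would have to compensate for its errors and could thereby reveal $\xi$.

We instead let $\xi$ be a binary codeword, and let a state display part of $\xi'$. A sequential test reads more and more of $\xi'$ until it rejects the hypothesis $\xi'=\xi$. Its stopping probabilities sum to exactly one. Late stopping is so unlikely that the many states needed to describe it can be packed closely together without violating the Lipschitz condition.

### Overfitting Lipschitz dynamics

For Theorem 2, many gates each lead to their own sparse random set of states. Only one gate leads to states that often have a useful risky action. A sample can explain the past transitions of any gate by declaring those particular states useful. The next transition usually lands elsewhere, and there the sample plays safe.

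For a large integer $u$, set
$$m=u^{4p+q-1},\quad \rho=u^{p-2},\quad r=\rho^p,\quad N=(m/\rho)^p,\quad M=(m/\rho)^d,\quad A=m^q-1.$$
We use three grids.

- The *grid states* are the centers of the $m^p$ cubes of side $1/m$ in $[0,1]^p$. They form $N$ cubic *blocks* of side $\rho/m$, each with $r$ states.
- The *grid actions* are the centers of the $m^q$ cubes of side $1/m$ in $[0,1]^q$. One is *safe* and the other $A$ are *risky*.
- The *gates* $x^1,\dots,x^M$ are the centers of the cubes of side $\rho/m$ in $[0,1]^d$.

A model specifies a grid state $z_{ij}$ in block $j$ for every gate $i$. It also specifies numbers $v_{s,b}\in[0,\beta+1]$ for grid states $s$ and grid actions $b$, where $\beta=4p(4p+q)$. The safe action always has $v_{s,b}=\frac12$. Put $\eta=1/((\beta+2)m)$. An episode runs as follows.

1. At step $n\le p$, the $n$th coordinate of the state is replaced by the first coordinate of the action.
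2. At step $p+1$, the pair $x$ leads to the law
$$\bar P+\sum_i\big(1-2m\|x-x^i\|/\rho\big)^+(P_i-\bar P).$$
Here $\bar P$ is uniform on the grid states, and $P_i$ is uniform on $z_{i1},\dots,z_{iN}$.
3. At step $p+2$, the pair $(s,a)$ leads to a penalty state with probability
$$F(s,a)=\min\Big\{\tfrac34,\ \min_b\big(\tfrac12+\eta v_{s,b}+\|a-b\|\big)\Big\},$$
and otherwise to the goal. The penalty state leads to the goal.

Each layer occupies its own copy of the cube, shrunk by a factor $2p+6$ and separated from the others inside $[0,1]^p$.

The prior uses moment matching (Lepski et al., 1999). Let $\nu_0$ be uniform on $\{1,\dots,\beta+1\}$, and define
$$\nu_1(n)=\nu_0(n)+c_0(-1)^n\binom{\beta+1}{n}\quad(0\le n\le\beta+1),\qquad c_0=\frac{2^{-\beta-1}}{\beta+1}.$$
Then $\nu_1$ is a probability distribution, $\nu_1(0)=c_0$, and its moments up to order $\beta$ equal those of $\nu_0$.

Draw the states $z_{ij}$, a gate $i_*$, and risky actions $b_1,\dots,b_N$ uniformly and independently. Call the pairs $(z_{i_*j},b_j)$ *marked*. Draw the risky values $v_{s,b}$ independently, from $\nu_1$ at marked pairs and from $\nu_0$ elsewhere.

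The *ideal agent* samples all these variables from the posterior and goes through its sampled gate $i_*$. It then plays a risky action of sampled value $0$ if one is available, and the safe action otherwise. We will show that it agrees with PS with high probability.

Its history records the gate, grid state, grid action and outcome of each episode. Let $\mathbb P$ be the law of this history. Let $\mathbb P_0$ be the law when the same agent faces an environment whose risky values are all drawn from $\nu_0$.

Write an outcome as $\sigma=1$ for a penalty and $\sigma=-1$ otherwise. For a risky pair with outcomes $\sigma_1,\dots,\sigma_n$, put
$$\mathcal L_{s,b}(v)=\prod_{t\le n}(1+2\eta v\sigma_t),\qquad \lambda_{s,b}=\frac{\int\mathcal L_{s,b}\,d\nu_1}{\int\mathcal L_{s,b}\,d\nu_0}.$$
Call a history *flat* if $|\lambda_{s,b}-1|\le1/(2N)$ for all risky pairs. Let $O_s$ be the number of gates seen to lead to $s$. The next two lemmas say that flatness makes exploration rare, and that rare exploration preserves flatness.

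**Lemma 3.** *A flat history is at least half as likely under $\mathbb P$ as under $\mathbb P_0$. Given such a history, the $\mathbb P_0$-probability that the next episode plays the risky pair $(s,b)$ is at most*
$$\frac4{AN}\Big(\frac{O_s}M+\frac1{r^2}\Big).$$

**Lemma 4.** *Let $u$ be large. Suppose every risky pair has been played at most $n_0=48m^2/\rho$ times, and its outcomes satisfy $|\sum_t\sigma_t|\le m\rho^{-1/4}$. Then the history is flat.*

### Upper bounds

Let the algorithm continue beyond episode $K$. Write $V_\ell=V_{\theta_\ell}$ and
$$Z_\ell=\sum_{t\text{ in epoch }\ell}\big[V_\ell(s_t')-\theta_\ell V_\ell(x_t)\big].$$
A *stopping index* is a bounded random integer $\Lambda\ge1$ with $\{\Lambda\ge\ell\}\in\mathcal F_\ell$ for all $\ell$. Cutting episodes into blocks, as in Cohen et al. (2021), reduces the regret to these residuals.

**Lemma 5.** *Let $K\ge16$ and $0\le\zeta\le1/8$. Suppose every stopping index satisfies*
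$$\mathbb E\sum_{\ell\le\Lambda}Z_\ell\le\zeta\,(K+\mathbb E\Lambda). \tag{3}$$
*Then $R_K\le5\zeta K+3B_\star$.*

**Lemma 6.** *In cases (a) and (b) of Theorem 3, inequality (3) holds with $\zeta=\tilde O(K^{-1/D})$.*

Lemma 6 combines the usual confidence-set analysis of PS with a dyadic decomposition of the value function. For $p>2$, the exponent in (b) is the one Sinclair et al. (2020) obtained for model-based optimism. Part (c) follows the information-theoretic method of Russo and Van Roy (2016).

## Conclusions

The minimax optimality of posterior sampling does not carry over from finite to continuous spaces. It survives for dynamics that are Lipschitz in total variation. For Wasserstein-Lipschitz dynamics it survives only up to state dimension two. With Lipschitz values alone, PS can be far slower than an optimistic method that ignores the prior.

We have not determined the exact exponent under Assumption 2 when $p\ge3$. We also do not know whether Assumption 1 alone gives PS some polynomial rate in each fixed dimension.

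## References

- A. Cohen, Y. Efroni, Y. Mansour, A. Rosenberg (2021). Minimax regret for stochastic shortest path. *NeurIPS*.
- S. Dong, B. Van Roy, Z. Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- S. Du, S. Kakade, R. Wang, L. Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- H. Flynn, J. Watson, I. Posner, J. Peters (2026). Posterior sampling reinforcement learning with Gaussian processes for continuous control. arXiv:2603.08287.
- T. Goo, K. Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- M. Jafarnia-Jahromi, L. Chen, R. Jain, H. Luo (2021). Online learning for stochastic shortest path model via posterior sampling. arXiv:2106.05335.
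- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- K. Long, Y. Li, X. Wu (2026). Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218.
- I. Osband, D. Russo, B. Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- I. Osband, B. Van Roy (2014). Model-based reinforcement learning and the eluder dimension. *NeurIPS*.
- I. Osband, B. Van Roy (2017). Why is posterior sampling better than optimism for reinforcement learning? *ICML*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- D. Russo, B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- D. Russo, B. Van Roy (2018). Learning to optimize via information-directed sampling. *Operations Research*.
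- S. Sinclair, S. Banerjee, C. Yu (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*.
- S. Sinclair, T. Wang, G. Jain, S. Banerjee, C. Yu (2020). Adaptive discretization for model-based reinforcement learning. *NeurIPS*.
- A. Slivkins (2014). Contextual bandits with similarity information. *JMLR*.
- Z. Song, W. Sun (2019). Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475.
- M. Strens (2000). A Bayesian framework for reinforcement learning. *ICML*.
- W. Thompson (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*.
- D. Tiapkin et al. (2023). Model-free posterior sampling via learning rate randomization. *NeurIPS*.
- Y. Xu, X. Wei, C. Chen (2026). OPSRL-SSP: Optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337.

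## A Proofs

### A.1 Proof of Lemma 2

Write $\varepsilon=2^{-u-2}$ with $u\ge1$ an integer. For $0\le j\le J$, set
$$t_j=32J^2u\,2^j,\qquad \eta_j=2^{-u2^j}\le2^{-j}.$$
Let $w_j=2^{-j-1}$ for $j<J$ and $w_J=2^{-J}$. These weights sum to one.

**The code.** Let $\Xi\subset\{0,1\}^{t_J}$ be a maximal set in which any two words differ in more than $t_J/4$ places. A Hamming ball of radius $t_J/4$ covers at most a fraction $e^{-t_J/8}$ of the cube. Hence
$$|\Xi|\ge e^{t_J/8}\ge2^{4u2^J}\ge2\varepsilon^{-2^J}.$$

**The states.** A state of level $j$ is a pair $(T,z)$ with $T\subseteq\{1,\dots,t_J\}$, $|T|=t_j$ and $z\in\{0,1\}^T$. Since $32J^2(J+3)\le128J^3\le p-1$, the number of such states is at most
$$(2e\,t_J/t_j)^{t_j}\le2^{(J+3)t_j}\le\eta_j^{-(p-1)}.$$
Give them first coordinate $2^{-j-1}$, and place their other coordinates at distinct points of a grid of spacing $\eta_j$. This defines $\mathcal Y$. A state of level $j$ is at distance at least $\eta_j/4$ from every other state of level $j$ or higher.

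To sample from $P_\xi$, draw $j$ with probability $w_j$, draw $T$ uniformly among sets of size $t_j$, and output $(T,\xi|_T)$.

**The test.** Fix $\xi$ and a state $y=(T,z)$ of level $j$. Draw a uniformly random chain $T_0\subset\dots\subset T_j=T$ with $|T_i|=t_i$. Say that level $i$ *rejects* if $z$ and $\xi$ differ on more than a fraction $i/(4J)$ of $T_i$. Let $\psi_\xi(y)$ be the probability that level $j$ rejects and no lower level does.

Suppose $j\ge1$ and $\psi_\xi(y)>0$. Then the disagreement on $T$ exceeds $j/(4J)$. For level $j-1$ not to reject, the disagreement on a random half of $T$ must be lower by at least $1/(4J)$. Hoeffding's (1963) inequality for sampling without replacement gives
$$\psi_\xi(y)\le\exp\Big(-\frac{2t_{j-1}}{16J^2}\Big)=\exp(-2u2^j)\le\eta_j^2. \tag{4}$$

**The functions.** For $y$ of level $j$, define
$$\phi_\xi(y)=\begin{cases}\varepsilon\psi_\xi(y)/w_j&\text{if }\psi_\xi(y)>0,\\ -\eta_J/4&\text{otherwise.}\end{cases}$$
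On level $0$, the positive values equal $2\varepsilon\le\eta_0$, and they occur. On level $j\ge1$, inequality (4) bounds the positive values by $\varepsilon2^{j+1}\eta_j^2\le2\varepsilon\eta_j$. Thus $\max\phi_\xi=2\varepsilon$, and $|\phi_\xi|\le\min\{\eta_j,\frac14\}$ on level $j$. The separation of the states now shows that $\phi_\xi$ is $8$-Lipschitz.

On the support of $P_\xi$ there is no disagreement, so $\psi_\xi=0$. This proves property 1.

For $\xi'\ne\xi$, draw a full random chain $T_0\subset\dots\subset T_J$ and run the test with $z=\xi'$. Given $T_j$, the lower part of the chain is uniform. Therefore
$$P_{\xi'}\phi_\xi^+=\varepsilon\sum_{j=0}^J\mathbb E\,\psi_\xi(T_j,\xi'|_{T_j})=\varepsilon\sum_{j=0}^J\Pr(\text{the first rejection is at level }j).$$
Level $J$ always rejects, by the distance of the code. So the last sum equals one, which proves property 2. ∎

### A.2 Proof of Lemma 3

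Let $\Pi$ be the law of $(i_*,z,b_1,\dots,b_N)$ under which the observed entries of $z$ are fixed and all other variables are independent and uniform.

An observed transition from gate $i$ into block $j$ reveals $z_{ij}$ and nothing else. Integrate out the independent values $v_{s,b}$. The posterior of the remaining variables is then $\Pi$ reweighted by
$$W=\prod_{j\le N}\lambda_{z_{i_*j},\,b_j}.$$
The agent's decision rule is the same under $\mathbb P$ and $\mathbb P_0$, so the likelihood ratio of the history is $\mathbb E_\Pi W$. Flatness gives $\frac12\le W\le2$. This proves the first claim, and shows that the posterior is at most $4\Pi$.

Under $\mathbb P_0$, the true unobserved entries of $z$ are uniform given the history, and independent of the agent's new sample. Let $s$ lie in block $j$. To play $(s,b)$ through gate $i$, three things must happen:

- the sample has $i_*=i$, $z_{ij}=s$ and $b_j=b$;
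- the true model has $z_{ij}=s$;
- the transition selects block $j$.

If $z_{ij}=s$ has been observed, this has probability at most $4/(MAN)$. If $z_{ij}$ is unobserved, it has probability at most $4/(MANr^2)$. Otherwise it is impossible. Summing over $i$ proves the second claim. ∎

### A.3 Proof of Lemma 4

Let $v$ be complex with $|v|\le\rho^{1/4}$. Then $|2\eta v|\le\rho^{1/4}/m\le\frac12$. Since $|\log(1+w)-w|\le|w|^2$ for $|w|\le\frac12$, for large $u$ we have
$$\Big|\sum_t\log(1+2\eta v\sigma_t)\Big|\le\frac{\rho^{1/4}}m\cdot m\rho^{-1/4}+n_0\frac{\rho^{1/2}}{m^2}\le2.$$
So $e^{-2}\le|\mathcal L_{s,b}|\le e^2$ on this disc. By Cauchy's estimate, the coefficient of $v^n$ in $\mathcal L_{s,b}$ has modulus at most $e^2\rho^{-n/4}$.

The moments of $\nu_0$ and $\nu_1$ agree up to order $\beta$, and $\int\mathcal L_{s,b}\,d\nu_0\ge e^{-2}$. Hence
$$|\lambda_{s,b}-1|\le2e^4\sum_{n>\beta}\big((\beta+1)\rho^{-1/4}\big)^n=O(\rho^{-\beta/4}).$$
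Since $\rho\ge u$, we have $\rho^{\beta/4}\ge u^{p(4p+q)}=u^pm^p\ge u^pN$. The bound is therefore below $1/(2N)$ for large $u$. ∎

### A.4 Proof of Lemma 5

Write $V_*=V_{\theta_*}$ and $Q_*=Q_{\theta_*}$. Suppose epoch $\ell$ runs from state $s$ to state $s'$ at total cost $C_\ell$. With sums over that epoch, put
$$G_\ell=\sum_t[Q_*(x_t)-V_*(s_t)]\ge0,\qquad X_\ell=\sum_t[V_*(s_t')-\theta_*V_*(x_t)].$$
Applying (1) to $\theta_*$ and to $\theta_\ell$ gives
$$C_\ell=G_\ell+V_*(s)-V_*(s')+X_\ell=V_\ell(s)-V_\ell(s')+Z_\ell. \tag{5}$$

Let $U_\ell$ indicate that $s'\ne g$, and let $\mathbb E_\ell$ denote expectation given $\mathcal F_\ell$. We have $\mathbb E_\ell X_\ell=0$, and Lemma 1 gives $\mathbb E_\ell V_\ell(s)=\mathbb E_\ell V_*(s)$. So (5) implies
$$\mathbb E_\ell G_\ell\le\mathbb E_\ell Z_\ell+B_\star\mathbb E_\ell U_\ell.$$

By Azuma's inequality, $X_\ell\le B_\star\sqrt{2H\log K}\le Hc_{\min}/2$ except with conditional probability $1/K$. If this holds and $U_\ell=1$, then (5) gives $G_\ell\ge Hc_{\min}/2-B_\star\ge2B_\star$. Thus
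$$B_\star\mathbb E_\ell U_\ell\le\tfrac12\mathbb E_\ell G_\ell+B_\star/K.$$
Combining the last two displays,
$$\mathbb E_\ell G_\ell\le2\mathbb E_\ell Z_\ell+2B_\star/K,\qquad \mathbb E_\ell U_\ell\le\mathbb E_\ell Z_\ell/B_\star+2/K. \tag{6}$$

Let $\Lambda_K$ be the number of epochs in the first $K$ episodes, and take $\Lambda=\min\{\Lambda_K,n\}$. Since $\Lambda\le K+\sum_{\ell\le\Lambda}U_\ell$, inequalities (3) and (6) give
$$\mathbb E\Lambda\le K+\tfrac18(K+\mathbb E\Lambda)+\tfrac18\mathbb E\Lambda.$$
Hence $\mathbb E\Lambda\le3K/2$, and so $\mathbb E\sum_{\ell\le\Lambda}G_\ell\le5\zeta K+3B_\star$.

By monotone convergence both bounds hold for $\Lambda_K$. In particular $\mathbb ET_K<\infty$. Summing (5) and applying optional stopping gives $R_K=\mathbb E\sum_{\ell\le\Lambda_K}G_\ell$. ∎

### A.5 Proof of Lemma 6

Constants $C$ may depend on $p,q,L,B_\star,c_{\min}$. Choose $\varepsilon=2^{-J}$ with $K^{-1/D}\le\varepsilon<2K^{-1/D}$.

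For $0\le j\le J$, let $y_j(s)\in\mathbb R^{2^{jp}}$ indicate the dyadic cube of side $2^{-j}$ that contains $s$, and set $y_j(g)=0$. Approximate $V_\ell$ by its infimum on each such cube, and take differences between consecutive levels. This gives vectors $w_j$ with
$$\Big|V_\ell-\sum_{j\le J}\langle w_j,y_j\rangle\Big|\le L\varepsilon,\qquad\|w_j\|_\infty\le C2^{-j}. \tag{7}$$

For each $j$, partition $\mathcal X$ into dyadic *cells* of side $\varepsilon_j$. Take $\varepsilon_j=2^j\varepsilon$ in case (a) and $\varepsilon_j=\varepsilon$ in case (b). In both cases,
$$2^{j(p-2)}\varepsilon_j^{-d}\le\varepsilon^{2-D}\le\varepsilon^2K. \tag{8}$$

**Confidence sets.** Let $\iota_\ell=C\log(K\ell)$. Call $\theta$ *plausible* at epoch $\ell$ if, for every $j$ and every level-$j$ cell with $n\ge1$ earlier visits $\tau$,
$$\Big\|\frac1n\sum_\tau\big[y_j(s_\tau')-\theta y_j(x_\tau)\big]\Big\|_1\le\sqrt{2^{jp}\iota_\ell/n}.$$
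A Euclidean martingale with $n$ increments of norm at most $2$ has norm above $a$ with probability at most $2e^{-a^2/(8n)}$ (Pinelis, 1994). Use $\|\cdot\|_1\le2^{jp/2}\|\cdot\|_2$, and take a union bound over levels, cells and $n\le H\ell$. It follows that $\theta_*$ is implausible with probability at most $\ell^{-2}$. By Lemma 1 the same holds for $\theta_\ell$.

The left side of (3) equals the expected sum of $(\theta_*-\theta_\ell)V_\ell(x_t)$ over the first $\Lambda$ epochs. Epochs in which either model is implausible contribute at most $CH$.

**Plausible epochs.** Let $n_j(x)$ count the visits to the level-$j$ cell of $x$ before the current epoch. If both models are plausible and all these counts are positive, then
$$(\theta_*-\theta_\ell)V_\ell(x)\le C(J+1)\varepsilon+C\sum_{j\le J}\sqrt{2^{j(p-2)}\iota_\ell/n_j(x)}. \tag{9}$$

To see this, replace the kernel at $x$ by its average over the earlier visits to the cell. In case (a), do so separately for each term of (7). By Assumption 3, each replacement costs at most $C2^{-j}\varepsilon_j=C\varepsilon$. In case (b), do so once for $V_\ell$, at cost $C\varepsilon$ by Assumption 2, and then apply (7). In either case, plausibility bounds the difference between the two averaged kernels.

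At most $2H(J+1)\varepsilon^{-d}\le2H(J+1)\varepsilon K$ steps have some $n_j(x_t)<H$. Each contributes at most $B_\star$. At every other step, the current count is at most $2n_j(x_t)$. Summing over those steps gives
$$\sum_tn_j(x_t)^{-1/2}\le C\sqrt{\varepsilon_j^{-d}H\Lambda}.$$
By (8) and (9), the plausible epochs contribute at most
$$CH(J+1)\,\varepsilon\,\big(K+\Lambda+\sqrt{K\Lambda\log(K\Lambda)}\big).$$
Since $\log(K\Lambda)\le2\log K+\Lambda/K$, this is $\tilde O(\varepsilon)(K+\Lambda)$. ∎

### A.6 Proof of Theorem 1

Take the objects of Lemma 2 and put $M=|\Xi|$. The states are $\mathcal Y$, a penalty state with first coordinate $3/4$, and $s_{\rm init}$ with first coordinate $1$. Choose actions $a_\xi\in[0,1]$ at mutual distances at least $1/M$. The prior is uniform on the following models, indexed by $\xi\in\Xi$.

- The penalty state leads to the goal.
- At $y\in\mathcal Y$, action $a$ leads to the penalty state with probability $\frac12-a\phi_\xi(y)$, and otherwise to the goal.
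- At $s_{\rm init}$, action $a_{\xi'}$ with $\xi'\ne\xi$ leads to $P_{\xi'}$.
- At $s_{\rm init}$, every other action $a$ leads to a law on $\mathcal Y$ under which $\phi_\xi^+$ has mean $\varepsilon+(\varepsilon/M-|a-a_\xi|)^+$. Such a law is obtained by mixing two states where $\phi_\xi^+$ equals $0$ and $2\varepsilon$.

The value of the penalty state is $1$. Property 2 of Lemma 2 gives, for all $a$,
$$Q_\xi(y,a)=\tfrac32-a\phi_\xi(y),\qquad Q_\xi(s_{\rm init},a)=\tfrac52-\varepsilon-(\varepsilon/M-|a-a_\xi|)^+.$$
These functions are $9$-Lipschitz within each layer. Different layers are at distance at least $1/4$, and their values differ by at most $3/2$. So Assumption 1 holds with $L=9$ and $B_\star=3$.

Suppose the agent follows an optimal policy of $\xi'$ while the truth is $\xi\ne\xi'$. It must first play $a_{\xi'}$, and so it reaches $y\sim P_{\xi'}$. By property 1 it must then play $0$, and it is penalized with probability $\frac12$. Its expected regret in this episode is at least $\varepsilon$, and the law of its observations does not depend on $\xi$.

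Until its first correct choice, the agent can therefore be coupled with a run that is independent of $\xi$. That run names $\xi$ within $K$ episodes with probability at most $K/M\le\frac12$. Hence $R_K\ge\varepsilon K/2$.

For the second claim, let $\varepsilon$ be the largest power of two not exceeding $\min\{1/8,K^{-2^{-J}}\}$. Then $K\le\varepsilon^{-2^J}$ and $\varepsilon\ge K^{-2^{-J}}/8$. ∎

### A.7 Proof of Theorem 2

Put $K_u=m^{d+2}\rho^{p-1}=m^{d+2+\kappa}$, and take the least $u$ with $K_u\ge K$. For large $K$ we have $K\ge K_u/2$. The parameters satisfy
$$\frac{K_u}{m^pM}=m^{2-p}\rho^{d+p-1}=\frac1{r^2}. \tag{10}$$

**The models satisfy the assumptions.** We work in the coordinates before shrinking. The first $p$ transitions are Lipschitz maps.

For $1$-Lipschitz $f$ we have $|(P_i-\bar P)f|\le\rho/m$, because both laws give mass $1/N$ to each block. The tents around different gates have disjoint interiors. So the mean of $f$ after step $p+1$ is $2$-Lipschitz in $x$.

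The function $F$ is $1$-Lipschitz in $a$. It changes by less than $1/m$ between grid states, so it is also $1$-Lipschitz in $s$.

Shrinking and separating the layers changes these constants by factors that depend only on $p$. This proves Assumption 2, and backward induction over the layers gives Assumption 1.

**PS agrees with the ideal agent.** At grid actions, $F(s,b)=\frac12+\eta v_{s,b}$. So the unique optimal action at a grid state is the risky action of value $0$ if there is one, and the safe action otherwise.

Call a block *active* if its marked pair has value $0$, and let $\alpha$ be the fraction of active blocks. A state with an action of value $0$ is reached with probability $\alpha$ under $P_{i_*}$, and with probability $\alpha/r$ under $\bar P$.

Call a model *regular* if $\alpha\ge c_0/2$ and every other gate differs from $i_*$ on some active block. In a regular model, every optimal policy passes through $x^{i_*}$. The prior probability of irregularity is at most
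$$e^{-c_0N/8}+M(1-c_0/2)^N=o(1/K).$$
Each posterior sample has the prior as its marginal law. So, with probability $1-o(1)$, the true model is regular and PS and the ideal agent produce the same history.

**The history stays flat.** Under $\mathbb P_0$, consider three events.

1. *Every $O_s$ stays at most $2K_u/m^p$.* In each episode, $O_s$ increases with conditional probability at most $1/(Nr)=m^{-p}$. By Chernoff's bound, the event fails with probability at most $m^p\exp(-K_u/(3m^p))$.

2. *At every risky pair, the first $n_0$ partial sums of outcomes have modulus at most $m\rho^{-1/4}$.* Here the outcomes of each pair are drawn in advance. Given $v_{s,b}$, they are independent with mean in $[0,2/m]$. Their total drift is at most $96m/\rho\le m\rho^{-1/4}/2$ for large $u$. By the maximal Hoeffding inequality, the event fails with probability at most $2m^d\exp(-\sqrt\rho/384)$.

3. *Every risky pair is played in at most $n_0$ calm episodes.* An episode is *calm* if it starts from a flat history with all $O_s\le2K_u/m^p$. By Lemma 3 and (10), a calm episode plays a given risky pair with probability at most
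$$\frac{12}{ANr^2}\le\frac{24}{m^dr}=\frac{n_0}{2K_u}.$$
So the event fails with probability at most $m^de^{-n_0/6}$.

All three failure probabilities tend to zero. On the intersection of the events, induction with Lemma 4 shows that every episode is calm and that the final history is flat. The total number of risky plays is then at most $n_0m^d=48K_u/r=o(K)$.

By the first claim of Lemma 3, this bound on risky plays holds with $\mathbb P$-probability at least $\frac12-o(1)$.

**The regret.** Condition on the true model, the history before episode $k$, and the sample for that episode. Let $e_k$ be the resulting probability that PS does not use the safe action at step $p+2$.

Its penalty probability is at least $\frac12+\frac\eta2(1-e_k)$, while the optimal penalty probability is $\frac12+\frac\eta2(1-\alpha)$. Conditional expected regret is also nonnegative. Hence
$$R_K\ge\frac\eta2\,\mathbb E\sum_k(\alpha-e_k)^+\ge\frac\eta2\,\mathbb E\Big(\alpha K-\sum_ke_k\Big)^+.$$
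By Azuma's inequality, $\sum_ke_k$ exceeds the number of non-safe plays by at most $K^{2/3}$, with probability $1-o(1)$. So with probability at least $\frac12-o(1)$, we have both $\alpha\ge c_0/2$ and $\sum_ke_k=o(K)$. Therefore
$$R_K=\Omega(K/m)=\Omega\big(K^{1-1/(d+2+\kappa)}\big).\qquad∎$$

### A.8 Proof of Theorem 3

Parts (a) and (b) follow from Lemmas 5 and 6.

For (c), divide $\mathcal X$ into at most $\lceil L/\varepsilon\rceil^d$ cells of diameter at most $\varepsilon/L$. Label $\theta$ by rounding $Q_\theta$ down to a multiple of $\varepsilon$ at one point of each cell. There are at most $M$ labels. Two models with the same label have $\|Q_\theta-Q_{\theta'}\|_\infty\le3\varepsilon$. The greedy policy of one therefore loses at most $6h\varepsilon$ per episode in the other.

Fix the history before episode $k$, and let $\omega_i$ be the posterior probability of label $i$. Let $Y\in[-h,h]$ be the cost of the episode minus $V_{\theta_k}(s_{\rm init})$. By Lemma 1, $\mathbb EY$ is the expected regret of the episode.

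Let $\Gamma_{ij}$ be the joint law of the sample and the trajectory, given sampled label $i$ and true label $j$. Put $\Gamma_i=\sum_j\omega_j\Gamma_{ij}$. Under $\Gamma_{ii}$, the mean of $Y$ is at most $6h\varepsilon+3\varepsilon\le9h\varepsilon$. The Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb EY\le9h\varepsilon+h\sum_i\omega_i\sqrt{2\,\mathrm{KL}(\Gamma_{ii}\|\Gamma_i)}\le9h\varepsilon+h\sqrt{2MI_k},$$
where
$$I_k=\sum_{i,j}\omega_i\omega_j\,\mathrm{KL}(\Gamma_{ij}\|\Gamma_i).$$
The quantity $I_k$ is the conditional mutual information between the true label and the sample and trajectory of episode $k$. The chain rule gives $\mathbb E\sum_kI_k\le\log M$. Summing over $k$ and applying Cauchy–Schwarz proves (c). ∎
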